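\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definitions}{\bf Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title[Risk-sensitive bond portfolios]
{Risk-Sensitive Bond Portfolios in Generic Factor Models with Bounded Coefficients: $n+2$ Bonds and a Cube-Root Law for Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.} We study a risk-sensitive investor who trades stocks and $\ell\geq n$ rolling horizon bonds, priced within a nondegenerate $n$-factor diffusion model with smooth bounded coefficients. The results hold for almost every pricing kernel, in the sense of prevalence. Those on the infinite horizon also need an explicit stability condition. With $n$ bonds, the finite horizon value is that of a complete market, but no square integrable portfolio attains it. Moreover, a proportional transaction cost $\eps$ lowers the optimal growth rate by an amount of exact order $\eps^{1/3}$, instead of the classical $\eps^{2/3}$. With $n+1$ bonds, if the bond volatility matrix loses rank somewhere, the finite horizon value is again not attained and the order is $\eps^{2/3}\ln(1/\eps)$. With $n+2$ or more bonds, optimal portfolios exist from almost every initial state and the loss is $O(\eps^{2/3})$.\par
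{\bf Key words.} Risk-sensitive control, rolling horizon bonds, transaction costs, transversality.\par
{\bf AMS subject classification.} 91G10, 91G30, 93E20, 58K05.

\section{Introduction}

This paper is about an investor who uses finitely many bonds to trade the risk carried by $n$ economic factors. Such models go back to Merton \cite{merton}. Bielecki and Pliska \cite{bp1,bp2} treated the linear Gaussian case under the risk-sensitive criterion, and showed that it accommodates the rolling horizon bonds of Rutkowski \cite{rut}. Nagai \cite{nagai} studied the nonlinear model
\[
\frac{dS_i(t)}{S_i(t)}=a_i(X(t))\,dt+\sigma_i(X(t))\cdot dW(t),\qquad dX(t)=\mu(X(t))\,dt+\Lambda(X(t))\,dW(t).
\]
Apart from conditions at infinity, he assumed that
\begin{itemize}
\item[(i)] the coefficients are Lipschitz continuous;
\item[(ii)] $\sigma\sigma^\top$ and $\Lambda\Lambda^\top$ are uniformly elliptic.
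\end{itemize}
Goel and Suresh Kumar \cite{gk} took up this model, with bounded coefficients, in order to obtain optimal portfolios containing fixed income securities. Later work, such as \cite{gr,puh}, changes the conditions at infinity but still requires $\sigma\sigma^\top$ to be invertible at every state.

The volatility of a bond, however, cannot be chosen freely. If $P(\tau,x)$ is the price of the bond with time to maturity $\tau$, its volatility is $\Lambda^\top\nabla\ln P(\tau,x)$. In an affine model this gradient is constant in $x$. If the short rate is bounded, then so is $\ln P(\tau,\cdot)$, and its gradient cannot stay away from zero. Hence (ii) fails for every bond priced within the model. We show that with $n$ bonds the volatility matrix is in fact singular along a hypersurface, for almost every model. Near it the investor wants a very large position, whose sign changes each time the factors cross.

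We determine the consequences. Suppose that $\ell\geq n$ bonds with arbitrary distinct maturities are traded, and let $\Sigma$ be the set of states at which they fail to span the factors. For almost every nondegenerate model with smooth bounded coefficients we prove the following.

\medskip
\begin{center}
\begin{tabular}{l|c|c}
 & optimal square integrable & loss of growth rate from\\
 & finite horizon portfolio & a proportional cost $\eps$\\ \hline
$\ell=n$ (then $\Sigma\neq\emptyset$) & does not exist & $\asymp\eps^{1/3}$\\
$\ell=n+1$, $\Sigma\neq\emptyset$ & does not exist & $\asymp\eps^{2/3}\ln(1/\eps)$\\
$\ell\geq n+2$, $\Sigma\neq\emptyset$ & exists & $\asymp\eps^{2/3}$\\
$\Sigma=\emptyset$ & exists & $O(\eps^{2/3})$
\end{tabular}
\end{center}
\medskip

\noindent In the middle column the initial state lies outside the null set $\Sigma$. The last column, which is our main result, needs the stability condition (A3) below. The second and third lines occur on nonempty open sets of models when $\ell<2n$.

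The order $\eps^{2/3}$ is the standard one for small proportional costs. It was established in \cite{ss,js}, for the long-run criterion in \cite{ggms}, and for several assets in \cite{pst}. Rogers \cite{rogers2} explained why it should be expected in general, and \cite{kmk} derives it formally for general It\^o markets. Binding portfolio constraints are known to give $\eps^{1/2}$ \cite{lmk}. The table shows that the $\eps^{2/3}$ law can fail generically in a smooth, unconstrained market with as many bonds as factors, and that two more bonds restore the bound.

The closest work on spanning concerns endogenous completeness, which asks only for full rank almost everywhere. The results of \cite{ar,kp} need payoffs with a nondegenerate Jacobian, whereas the payoff of a bond is constant. Schwarz \cite{schwarz} relaxes this in dimension two, and Kramkov and Pulido \cite{kpu} show that the pricing measures giving completeness are dense if there is one. We need the size of the set where the rank is almost lost. That spanning with bonds can require very large positions was observed, in finite state models, in \cite{bn}.

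Several tools are borrowed. These are the myopic probability of \cite{gr}, the view of small costs as a tracking problem (see \cite{rogers2,crt}), the form of the pricing kernel in \cite{rogers1}, and the codimension counts of Whitney and Thom (see \cite{gg}).

Section 2 sets up the market and describes $\Sigma$ in Theorem \ref{generic}. Section 3 treats the finite horizon. Section 4 contains the main result, Theorem \ref{main}, and settles the existence of stationary optimal strategies in Theorem \ref{stationary}. Section 5 concludes, and the Appendix holds the geometric and analytic proofs.

\section{Problem Formulation}

Let $W$ be a Brownian motion in $\R^{m+n}$, $m\geq0$, $n\geq1$, with its augmented filtration. The factors satisfy
\[
dX(t)=\mu(X(t))\,dt+\Lambda(X(t))\,dW(t),\qquad X(0)=x\in\R^n,
\]
and $\cL$ denotes their generator. There are $m$ stocks with volatility matrix $\sigma(x)$. The short rate is $r(x)$ and the market price of risk is $\gamma(x)\in\R^{m+n}$. Let $C_b^\infty$ be the space of functions which are bounded together with all derivatives, with the topology of uniform convergence of each derivative.

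\smallskip
\noindent{\bf (A1)} The entries of $\mu,\Lambda,\sigma,r,\gamma$ belong to $C_b^\infty$.

\noindent{\bf (A2)} The square matrix formed by the rows of $\sigma$ and $\Lambda$ has a bounded inverse.
\smallskip

We fix $\mu,\Lambda,\sigma$, a risk parameter $\theta>0$, and maturities $0<\tau_1<\dots<\tau_\ell$ with $\ell\geq n$. A {\em model} is a pair $(r,\gamma)$. The letters $C,c$ denote positive constants which may change from line to line, $B_R$ is the ball of radius $R$ about $0$, and
\[
p=\frac\theta2,\qquad q=\frac p{1+p},\qquad d=\ell-n+1 .
\]

The pricing kernel is given by $d\zeta=-\zeta\,(r\,dt+\gamma\cdot dW)$, $\zeta(0)=1$. The pricing semigroup $\cP_\tau\psi(x)=\E_x[\zeta(\tau)\psi(X(\tau))]$ has generator $\cQ=\cL-(\Lambda\gamma)\cdot\nabla-r$. The log bond prices $y_i=\ln\cP_{\tau_i}1$ belong to $C_b^\infty$. Let $G(x)$ be the $\ell\times n$ matrix with rows $\nabla y_i(x)$, and put
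\[
s(x)=\min_{|\xi|=1}|G(x)\xi|,\qquad \Sigma=\{x: s(x)=0\}.
\]
The function $s$ is bounded and Lipschitz. Besides the savings account, the investor trades the stocks and the rolling horizon bonds:
\[
\begin{aligned}
dS_i/S_i&=r\,dt+\sigma_i\cdot(\gamma\,dt+dW),&& i=1,\dots,m,\\
dS_{m+i}/S_{m+i}&=r\,dt+(\Lambda^\top\nabla y_i)\cdot(\gamma\,dt+dW),&& i=1,\dots,\ell .
\end{aligned}
\]
Let $\pi=(h,g)\in\R^m\times\R^\ell$ be the fractions of wealth held in these securities. The {\em exposure} of $\pi$ is $z=\sigma^\top h+\Lambda^\top G^\top g$. Without costs the wealth is $V=V^z$, where
\[
dV^z/V^z=r\,dt+z\cdot(\gamma\,dt+dW),\qquad V^z(0)=1 .
\]
By (A2), each $z\in\R^{m+n}$ has a unique decomposition $z=\sigma^\top\mathsf h[z]+\Lambda^\top\mathsf b[z]$, and $|z|\asymp|\mathsf h[z]|+|\mathsf b[z]|$. The exposure of $(h,g)$ equals $z$ exactly when $h=\mathsf h[z]$ and $G^\top g=\mathsf b[z]$.

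\begin{definitions}
(i) As in \cite{gk}, a progressively measurable $\pi$ is {\bf admissible} if $\E\int_0^T|\pi|^2dt<\infty$ for all $T$. It is {\bf stationary} if $\pi(t)$ is a fixed Borel function of $X(t)$.

(ii) Let $\eps>0$. Let $\vartheta$ be an adapted right continuous process of share holdings with finite variation and $\vartheta(0-)=0$. Define the wealth by $V(0-)=1$ and
\[
dV=r\Big(V-\sum_i\vartheta_iS_i\Big)dt+\sum_i\vartheta_i\,dS_i-\eps\sum_iS_i\,|d\vartheta_i| .
\]
The strategy is {\bf $\eps$-admissible} if $V(t)$ and $V(t-)$ are always positive and the fractions $\pi_i=\vartheta_iS_i/V$ are admissible.
\end{definitions}

For an $\eps$-admissible strategy, It\^o's formula gives
\begin{equation}\label{K}
V=V^ze^{-K},\qquad K(0-)=0,\qquad dK\geq\frac{\eps}{V(t-)}\sum_iS_i\,|d\vartheta_i| .
\end{equation}
Without costs we put $K=0$. The criteria to be maximized are
\[
J^T=-\frac1p\ln\E\big[V(T)^{-p}\big],\qquad J=\liminf_{T\to\infty}\frac{J^T}{T}.
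\]
We write $\rho_\eps$ for the supremum of $J$ over the $\eps$-admissible strategies.

To say what a typical model is, we multiply the pricing kernel by a function of the state. If $f\in C_b^\infty$ and $\inf f>0$, then $\zeta(t)f(X(t))/f(x)$ is the pricing kernel of the model
\[
r^f=-\cQ f/f,\qquad\gamma^f=\gamma-\Lambda^\top\nabla\ln f .
\]
Its bond prices are $\cP_\tau f/f$.

\begin{definitions}\label{ae}
A property holds for {\bf almost every model} if, for each model $(r,\gamma)$, there is a random element $\Xi$ of $C_b^\infty$ with compactly supported law such that the following is true. For every $f_0\in C_b^\infty$, with $f=f_0+\Xi$, the model $(r^f,\gamma^f)$ has the property almost surely on the event $\inf f>0$.
\end{definitions}

This is prevalence \cite{hsy} with respect to $f$. Such a property holds for a dense set of models, because a small piece of the support of $\Xi$ with positive mass can be translated into any neighbourhood of $f=1$.

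\begin{definitions}
A point $x_1\in\Sigma$ is {\bf simple} if $\ker G(x_1)$ is spanned by one unit vector $\xi_1$ and
\begin{equation}\label{simple}
G(x_1)^\top g=0,\quad\nabla(g\cdot G\xi_1)(x_1)=0\quad\Longrightarrow\quad g=0 .
\end{equation}
It is {\bf active} for a vector field $b$ if it is simple and $b(x_1)\cdot\xi_1\neq0$.
\end{definitions}

Near a simple point, $s^2$ is a simple eigenvalue of $G^\top G$ with a smooth unit eigenvector $\xi(x)$. The vector $G\xi$ is orthogonal to the $(n-1)$-dimensional space $G(\xi^\perp)$. Let $\mathsf n(x)\in\R^d$ be its coordinates in a smooth orthonormal frame of the orthogonal complement of that space. Condition (\ref{simple}) says that $D\mathsf n(x_1)^\top$ is injective. So near $x_1$,
\begin{equation}\label{local}
s=|\mathsf n|,\qquad\mathsf n\ \text{is a submersion into }\R^d .
\end{equation}
In particular $\Sigma$ is a manifold of codimension $d$ there.

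By a {\em demand} we mean a rule which assigns a vector field $b\in C_b^\infty$ to each model in some set of models, such that $b^f=b-\nabla\ln f$ whenever both fields are defined. An example is $\mathsf b[\gamma]$. The next two statements are proved in the Appendix.

\begin{theorem}\label{generic}
Assume (A1)--(A2) and fix a demand $b$. Almost every model has the following properties.
\begin{itemize}
\item[(i)] There are $C$ and $N$ such that
\begin{equation}\label{volume}
|\{x\in B_R: s(x)\leq t\}|\leq CR^Nt^d\qquad(t>0,\ R\geq1).
\end{equation}
\item[(ii)] If $\Sigma=\emptyset$, then $1/s$ has polynomial growth.
\item[(iii)] If $\Sigma\neq\emptyset$ and $b$ is defined, then some point is active for $b$.
\item[(iv)] If $\ell=n$, then $\Sigma\neq\emptyset$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{open}
Assume (A1)--(A2) and $n\leq\ell<2n$. For any constant $r_0$, every neighbourhood of the model $(r_0,0)$ contains a nonempty open set of models with $\Sigma\neq\emptyset$.
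\end{lemma}

\section{Finite Horizon Problem}

The semigroup $\psi\mapsto\E_x[\zeta(t)^q\psi(X(t))]$ has generator
\[
\cA=\cL-q(\Lambda\gamma)\cdot\nabla-q\Big(r+\frac{1-q}2|\gamma|^2\Big).
\]
For a positive $\varphi\in C^{1,2}$ put
\[
z^\varphi=(1-q)\gamma+\Lambda^\top\nabla\ln\varphi .
\]
By It\^o's formula, $Y=(V^z)^{-p}\varphi(t,X)^{1+p}$ satisfies
\begin{equation}\label{ito}
\frac{dY}Y=(1+p)\Big[\frac{\partial_t\varphi+\cA\varphi}\varphi+\frac p2|z-z^\varphi|^2\Big]dt+\big[z^\varphi-\gamma-p(z-z^\varphi)\big]\cdot dW .
\end{equation}
The measure in the next lemma is the myopic probability of \cite{gr}.

\begin{lemma}\label{myopic}
Let $\varphi>0$ solve $\partial_t\varphi+\cA\varphi=0$ on $[0,T]\times\R^n$, with $\nabla\ln\varphi$ bounded. Let $\hat\PP$ be the measure under which $\hat W=W-\int(z^\varphi-\gamma)dt$ is a Brownian motion. Then every admissible or $\eps$-admissible strategy satisfies
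\begin{equation}\label{jensen}
J^T\leq\frac1q\,\hat\E\ln\frac{\varphi(T,X(T))}{\varphi(0,x)}-\hat\E\Big[\frac12\int_0^T|z-z^\varphi|^2dt+K(T)\Big].
\end{equation}
For the exposure $z=z^\varphi$,
\begin{equation}\label{exact}
\E\big[V^z(T)^{-p}\big]=\varphi(0,x)^{1+p}\,\hat\E\big[\varphi(T,X(T))^{-1-p}\big].
\end{equation}
\end{lemma}

\noindent{\bf Proof:} For $z=z^\varphi$, (\ref{ito}) shows that $Y(T)/Y(0)=d\hat\PP/d\PP$. This gives (\ref{exact}). For a general strategy, $V/V^{z^\varphi}=\mathcal Ee^{-K}$, where $\mathcal E$ is the stochastic exponential of $\int(z-z^\varphi)\cdot d\hat W$. Hence
\[
\E\big[V(T)^{-p}\big]=\varphi(0,x)^{1+p}\,\hat\E\big[\mathcal E(T)^{-p}e^{pK(T)}\varphi(T,X(T))^{-1-p}\big].
\]
The process $\mathcal E$ is a $\hat\PP$-supermartingale. So for localizing times $T_j\uparrow T$,
\[
\hat\E\ln\mathcal E(T)\leq\hat\E\ln\mathcal E(T_j)=-\frac12\hat\E\int_0^{T_j}|z-z^\varphi|^2dt .
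\]
Now (\ref{jensen}) follows from Jensen's inequality and monotone convergence.\hfill$\Box$

\begin{theorem}\label{finite}
Assume (A1)--(A2). For almost every model, the following holds for all $T>0$ and all $x$ outside the Lebesgue null set $\Sigma$.
\begin{itemize}
\item[(i)] The supremum of $J^T$ over admissible strategies is the complete market value $-q^{-1}\ln\E_x[\zeta(T)^q]$.
\item[(ii)] It is attained if and only if $\ell\geq n+2$ or $\Sigma=\emptyset$. In particular it is not attained if $\ell=n$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} Apply Theorem \ref{generic} with the demand $\mathsf b[\gamma]$. By (\ref{volume}), $\Sigma$ is null. Let $\varphi(t,x)=\E_x[\zeta(T-t)^q]$. This function is bounded away from zero, has bounded derivatives, and equals $1$ at $t=T$. By Lemma \ref{myopic}, the stated value is an upper bound, and it is reached exactly when $z=z^\varphi$ almost everywhere.

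Put $b=\mathsf b[z^\varphi]$. Off $\Sigma$, the portfolio
\begin{equation}\label{feedback}
h=\mathsf h[z^\varphi],\qquad g=G(G^\top G)^{-1}b
\end{equation}
has exposure $z^\varphi$, and $|h|+|g|\leq C/s$. Multiply it by the indicator of $\{s\geq1/j\}$. The resulting strategies are bounded. Their exposures are uniformly bounded and converge to $z^\varphi$ almost everywhere. So $V(T)^{-p}$ converges in probability and is bounded in $L^2$. This proves (i).

Let $d\geq3$ or $\Sigma=\emptyset$. By Theorem \ref{generic}(i) and (ii), $\int_{B_R}s^{-2}$ is finite and grows polynomially in $R$. Also $s^{-2}$ is bounded near the initial state. Away from the initial state, the Gaussian bounds of \cite{aronson} show that the expected occupation density of $X$ on $[0,T]$ at $y$ is at most $Ce^{-|y|}$. Hence (\ref{feedback}), set to zero on $\Sigma$, is admissible and optimal.

Let $d\leq2$ and $\Sigma\neq\emptyset$, and let $x_1$ be active for $\mathsf b[\gamma]$. Since $b(T,\cdot)=(1-q)\mathsf b[\gamma]$, we have $|b\cdot\xi|\geq c$ near $(T,x_1)$. An optimal strategy satisfies $g\cdot G\xi=b\cdot\xi$, so $|g|\geq c/s$ there. By (\ref{local}), $s^{-2}$ is not integrable near $x_1$. The transition density of $X$ is positive and continuous, so the strategy is not admissible.\hfill$\Box$

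\begin{remark}
If square integrability is dropped, (\ref{feedback}) is optimal for every $\ell\geq n$. The next section shows that the threshold $n+2$ nevertheless governs the cost of trading.
\end{remark}

\section{Infinite Horizon Problem}

Put $\Delta=\sup(r+\frac12|\gamma|^2)-\inf r$. We use the following stability condition.

\smallskip
\noindent{\bf (A3)} There are a ball $B$, a number $\kappa>p(1+p)\Delta$, and a function $v\in C^2(\R^n)$ with bounded first and second derivatives, such that $v(x)\geq c|x|$ and
\[
\cL v+\tfrac12|\Lambda^\top\nabla v|^2\leq-\kappa\quad\text{outside }B .
\]

For example, suppose that $\Lambda\Lambda^\top\leq a_1I$ and $\limsup_{|x|\to\infty}\mu(x)\cdot x/|x|\leq-a_2<0$. Then $v=(a_2/a_1)\sqrt{1+|x|^2}$ works if $a_2^2>2a_1p(1+p)\Delta$.

Condition (A3) replaces the Lyapunov condition of \cite{gk}. That condition is imposed for the drifts $\mu+\Lambda\omega$ with every $\omega\in\R^{m+n}$, and cannot hold under (A1)--(A2). Indeed, by taking convex combinations, it would make a diffusion with constant nonzero drift recurrent.

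\begin{lemma}\label{ground}
Assume (A1)--(A3). There are $\rho\in[\inf r,\ \inf r+\Delta]$ and $\phi>0$ such that
\[
\cA\phi=-q\rho\,\phi,\qquad\nabla\ln\phi\in C_b^\infty,\qquad|\ln\phi|\leq C+\frac v{(1+p)^2}.
\]
\end{lemma}

The proof is in the Appendix. Define
\[
z^*=z^\phi,\quad b^*=\mathsf b[z^*],\quad\hat\cL=\cL+(z^*-\gamma)\cdot\Lambda^\top\nabla,\quad\cW=e^{v/(1+p)},\quad\cU=\cW/\phi .
\]
Then $\hat\cL\psi=\phi^{-1}(\cA+q\rho)(\phi\psi)$. Taking $z=0$ and $\varphi=e^{q\rho t}\cW$ in (\ref{ito}) gives
\begin{equation}\label{lyap}
\begin{aligned}
(1+p)\Big[\frac{(\cA+q\rho)\cW}{\cW}+\frac p2|z^{\cW}|^2\Big]&=\cL v+\tfrac12|\Lambda^\top\nabla v|^2+p(\rho-r)\\
&\leq-\kappa'+C1_B,
\end{aligned}
\end{equation}
where $\kappa'=\kappa-p\Delta>0$. From this and Lemma \ref{ground},
\begin{equation}\label{U}
\hat\cL\,\cU\leq-c\,\cU+C1_B,\qquad\cU\geq ce^{c|x|},\qquad\phi^{-1-p}\leq C\,\cU .
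\end{equation}

Let $\hat\PP$ be the measure of Lemma \ref{myopic} for $\varphi=e^{q\rho t}\phi$. Under it $X$ has generator $\hat\cL$. By concavity, the first inequality in (\ref{U}) also holds for $\cU^\alpha$, $0<\alpha\leq1$. By \cite{dmt}, there is an invariant probability $\nu$ with $\nu(\cU)<\infty$, and
\begin{equation}\label{mix}
|\hat\E_xF(X(t))-\nu(F)|\leq C_\alpha e^{-c_\alpha t}\,\cU^\alpha(x)\qquad\text{whenever }|F|\leq\cU^\alpha .
\end{equation}
The density of $\nu$ is positive and continuous. By Harnack's inequality it is at most $C/\cU$. Since $\hat\E\,\cU(X(T))$ is bounded in $T$, (\ref{jensen}) yields, for every strategy,
\begin{equation}\label{track}
J\leq\rho-\limsup_{T\to\infty}\frac1T\,\hat\E\Big[\frac12\int_0^T|z-z^*|^2dt+K(T)\Big].
\end{equation}

The field $b^*$ is a demand on the set of models satisfying (A3). To see this, note that $\cA^f\psi=f^{-q}\cA(f^q\psi)$. So $\phi$ and $f^q\phi^f$ are positive eigenfunctions of $\cA$, and the diffusion associated with each is recurrent. One of their two ratios is superharmonic for one of these diffusions, hence constant. It follows that $z^{*f}=z^*-\Lambda^\top\nabla\ln f$.

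From now on
\[
\delta=\eps^{1/3},\qquad\omega_1(\delta)=\delta,\qquad\omega_2(\delta)=\delta^2\ln(1/\delta),\qquad\omega_d(\delta)=\delta^2\quad(d\geq3).
\]
We first show that one active point forces a loss on every strategy. The argument has to allow arbitrarily large positions, because redundant bonds might be used to reduce the need for rebalancing.

\begin{lemma}\label{lower}
Assume (A1)--(A3), and let some point $x_1$ be active for $b^*$. Then $\rho-\rho_\eps\geq c\,\omega_d(\delta)$ for all small $\eps$.
\end{lemma}

\noindent{\bf Proof:} By (\ref{simple}) and continuity, there is $c_0>0$ such that for $x$ near $x_1$ and all $g\in\R^\ell$,
\begin{equation}\label{c0}
|b^*(x)\cdot\xi|\geq c_0,\qquad|G(x)^\top g|+|\nabla(g\cdot G\xi)(x)|\geq c_0|g| .
\end{equation}
Here $\xi=\xi(x)$ is held fixed in the differentiation. For an $\eps$-admissible strategy and $t_0\geq0$ put
\[
L=\int_{t_0}^{t_0+\delta^2}|z-z^*|^2dt+K(t_0+\delta^2)-K(t_0).
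\]
We claim that there are a neighbourhood $O$ of $x_1$ and $\eta,p_0\in(0,1)$, independent of the strategy, of $t_0$ and of small $\delta$, such that
\begin{equation}\label{block}
\hat\PP\big(L\geq\eta^2\delta^4/s^2\,\big|\,\mathcal F_{t_0}\big)\geq p_0\qquad\text{if }X(t_0)\in O\text{ and }s=s(X(t_0))\geq\delta .
\end{equation}

Condition on $\mathcal F_{t_0}$ and shift time so that $t_0=0$. Write $x=X(0)$, $\xi=\xi(x)$ and $g_0=g(0)$. Let $u$ be a unit vector of which $\nabla(g_0\cdot G\xi)(x)$ is a nonnegative multiple. Let $I_+=[\delta^2/4,\delta^2/2]$ and $I_-=[3\delta^2/4,\delta^2]$, and consider the event
\[
E_1=\{u\cdot(X-x)\geq\delta\text{ on }I_+,\quad u\cdot(X-x)\leq-\delta\text{ on }I_-\}.
\]
The supremum of $|X-x-\Lambda(x)\hat W|$ over $[0,\delta^2]$ has $L^2$ norm $O(\delta^2)$. By Brownian scaling, $E_1$ therefore has probability at least $2p_0$, for a fixed $p_0>0$.

Let $\tau$ be the first time at which $\int_0^t|z-z^*|^2=\delta^2$. Then $\int_0^{\tau\wedge\delta^2}|z|^2\leq C\delta^2$. By Doob's inequality there is a fixed $M$ such that the event $E_2$ on which
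\[
|X(t)-x|+\sum_i\Big|\ln\frac{S_i(t)}{S_i(0)}\Big|+\Big|\ln\frac{V^z(t\wedge\tau)}{V^z(0)}\Big|\leq M\delta\qquad(0\leq t\leq\delta^2)
\]
has probability at least $1-p_0$. It suffices to show that $L\geq\eta^2\delta^4/s^2$ on $E_1\cap E_2$.

Suppose that this fails on some path. In what follows, $C$ does not depend on $\eta$ or on $O$. Since $L<\delta^2$, we have $\tau>\delta^2$ and $V(t)/V(0)=1+O(\delta)$. By (\ref{K}), the total variation of $\vartheta_i(t)S_i(0)/V(0)$ on $[0,\delta^2]$ is at most $CL/\eps\leq C\eta^2\delta/s^2$. Hence
\begin{equation}\label{frozen}
|g(t)-g_0|\leq C\big(\delta|g_0|+\eta^2\delta/s^2\big)\qquad(0\leq t\leq\delta^2).
\end{equation}
There are times $t_\pm\in I_\pm$ at which $|z-z^*|\leq2\eta\delta/s$. With $x_\pm=X(t_\pm)$, this gives
\begin{equation}\label{match}
|G(x_\pm)^\top g(t_\pm)-b^*(x)|\leq C(\delta+\eta\delta/s).
\end{equation}
Take the inner product with $\xi$. Using $|G(x_\pm)\xi|\leq s+C\delta\leq Cs$ and (\ref{frozen}), we get
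\begin{equation}\label{two}
|g_0\cdot G(x_\pm)\xi-b^*(x)\cdot\xi|\leq C\delta\,(1+\eta/s+s|g_0|).
\end{equation}
In particular $c_0\leq Cs|g_0|+C(\delta+\eta)$. So for small $\eta$ and $\delta$,
\begin{equation}\label{large}
1/s\leq C|g_0| .
\end{equation}
The right side of (\ref{two}) is then at most $C\delta(s+\eta)|g_0|$. Subtract the two cases of (\ref{two}) and use Taylor's formula. Since $u\cdot(x_+-x_-)\geq2\delta$ and $\delta\leq s$, we obtain
\[
|\nabla(g_0\cdot G\xi)(x)|\leq C(s+\eta)|g_0| .
\]
From (\ref{frozen}), (\ref{match}) and (\ref{large}) we also have
\[
|G(x)^\top g_0|\leq C\big(1+\delta|g_0|+\eta^2\delta/s^2\big)\leq C(s+\eta)|g_0| .
\]
As $g_0\neq0$, these two bounds contradict (\ref{c0}) when $\eta$ and $O$ are small. This proves (\ref{block}).

Sum over $t_0=0,\delta^2,2\delta^2,\dots$ and use (\ref{track}), (\ref{mix}) and (\ref{local}). The result is
\[
\rho-J\geq c\,\delta^2\int_{O\cap\{s\geq\delta\}}s^{-2}\,d\nu\geq c\,\delta^2\int_\delta^{c}t^{d-3}\,dt\geq c\,\omega_d(\delta).
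\]
\hfill$\Box$

For the opposite bound, put
\[
s_\delta=\sqrt{s^2+\delta^2},\qquad k=\frac{\delta^2}{s_\delta^2},\qquad\lambda=\frac1{1+\delta^2\cU}.
\]
The function $k$ will bound the local rate of loss, and $\lambda$ will scale down the risky positions at remote states. We have $c\delta^2\leq k\leq1$. The first and second derivatives of $\lambda$ are $O(\lambda(1-\lambda))$. On a ball of radius $\delta$, each of $s_\delta$, $k$ and $\lambda$ varies by a bounded factor. The next lemma, proved in the Appendix, lets us replace $k$ by its mean.

\begin{lemma}\label{poisson}
Assume (A1)--(A3) and (\ref{volume}). There is $\chi=\chi_\delta\in C^2(\R^n)$ with $\hat\cL\chi=\nu(k)-k$ such that $\lambda(|\chi|+|\nabla\chi|)\to0$ uniformly on $\R^n$ as $\delta\to0$.
\end{lemma}

\begin{lemma}\label{upper}
Assume (A1)--(A3) and (\ref{volume}). For small $\eps$ there is an $\eps$-admissible strategy with $|\pi|\leq C/\delta$ such that, for all $x$ and $T$,
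\begin{equation}\label{moment}
\E_x\big[V(T)^{-p}\big]\leq C_\delta\,e^{C|x|}\exp\big(-p\rho T+C\nu(k)T\big).
\end{equation}
In particular $\rho-\rho_\eps\leq C\nu(k)$, with $C$ independent of $\eps$.
\end{lemma}

\noindent{\bf Proof:} {\em The target.} Let $Q=(G^\top G+\delta^2I)^{-1}$ and $F=GQ$. Then $\|Q\|=s_\delta^{-2}$, $\|F\|\leq s_\delta^{-1}$ and $G^\top F=I-\delta^2Q$. For any partial derivative $\partial$,
\[
\partial F=(I-FG^\top)(\partial G)Q-F(\partial G)^\top F,
\]
so $\|\partial F\|\leq Cs_\delta^{-2}$. Hence the portfolio $\bar\pi=\lambda\,(\mathsf h[z^*],Fb^*)$ satisfies
\begin{equation}\label{target}
|\bar\pi|\leq C\lambda/s_\delta,\qquad|\nabla\bar\pi|\leq C\lambda/s_\delta^2,
\end{equation}
and its exposure differs from $\lambda z^*$ by at most $C\lambda k$.

{\em The strategy.} Trade only at times $0=T_0<T_1<\cdots$, in such a way that $\pi(T_j)=\bar\pi(X(T_j))$. The fraction $a$ of wealth paid at a trade solves $a=\eps\|(1-a)\bar\pi-\pi(T_j-)\|_1$. Since $\eps|\bar\pi|\leq C\delta^2$, this equation has a unique solution, and $a\leq2\eps\|\bar\pi-\pi(T_j-)\|_1$.

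After $T_j$, let $Z(t)$ be the vector of increments since $T_j$ of $X$ and of all the $\ln(S_i/V)$. Let $T_{j+1}$ be the first time at which $|Z|=\delta$. Until then, $|\pi(t)-\pi(T_j)|\leq C\delta|\pi(T_j)|$. By (\ref{target}), the exposure is therefore
\begin{equation}\label{error}
z=\lambda z^*+e,\qquad|e|\leq C\lambda\sqrt k ,
\end{equation}
with all functions evaluated at $X(t)$. In particular $z$ is bounded. So $V$ stays positive, the drift and volatility of $Z$ are bounded uniformly in $\delta$, and $T_j\to\infty$. The initial trade costs $O(\delta^2)$. By (\ref{target}), the jump of $K$ at $T_{j+1}$ is at most
\[
C\eps\delta\lambda/s_\delta^2=C\delta^2\lambda k ,
\]
with the functions evaluated at $X(T_j)$.

{\em Spreading the costs over time.} On $[T_j,T_{j+1})$ put $A(t)=C_1(\lambda k)(X(T_j))\,|Z(t)|^2$. If the constant $C_1$ is large, $V^{-p}e^A$ has only downward jumps after time $0$. Between trades, the drift and volatility of $A$ are $O(\lambda k)$.

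Let $\Phi=\phi+\delta^2\cW$. Then $\lambda=\phi/\Phi$ and $z^\Phi=\lambda z^*+(1-\lambda)z^{\cW}$. By convexity and (\ref{error}),
\[
|z-z^\Phi|^2\leq|e|^2/\lambda+(1-\lambda)|z^{\cW}|^2\leq C\lambda k+(1-\lambda)|z^{\cW}|^2 .
\]
Put $Y=e^{p\rho t}V^{-p}\Phi(X)^{1+p}e^A$. By (\ref{ito}) and (\ref{lyap}), between trades we have $dY/Y=\beta_0\,dt+\beta_1\cdot dW$, where
\[
\beta_0\leq C\lambda k+(1-\lambda)(-\kappa'+C1_B),\qquad|\beta_1-(z^*-\gamma)|\leq C\big(1-\lambda+\lambda\sqrt k\big).
\]

{\em Averaging.} Let $\psi=1+M\lambda\chi$, with $\chi$ from Lemma \ref{poisson} and a constant $M$ to be chosen. As $\delta\to0$ we have, uniformly on $\R^n$,
\[
\psi\to1,\qquad\nabla\psi\to0,\qquad\hat\cL\psi=M\lambda(\nu(k)-k)+o(1)(1-\lambda).
\]
Between trades, the drift of $Y\sqrt{\psi(X)}$ divided by its value is
\[
\beta_0+\frac{\hat\cL\psi+(\beta_1-z^*+\gamma)\cdot\Lambda^\top\nabla\psi}{2\psi}-\frac{|\Lambda^\top\nabla\psi|^2}{8\psi^2}.
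\]
Take $\delta$ so small that $\frac12\leq\psi\leq2$. By Young's inequality, the last term absorbs $C\lambda\sqrt k\,|\nabla\psi|$ at the price of $C\lambda k$. So the whole expression is at most
\[
(C_2-M/4)\lambda k+M\nu(k)+(1-\lambda)\big(-\kappa'+o(1)+C1_B\big),
\]
where $C_2$ does not depend on $M$. Choose $M=4C_2$. On $B$ we have $1-\lambda\leq C\delta^2\leq C\nu(k)$. Thus the expression is at most $C\nu(k)$ for small $\delta$, and $e^{-C\nu(k)t}\,Y\sqrt{\psi(X)}$ is a positive supermartingale. Since $A\geq0$ and $\delta^2\leq\Phi\leq Ce^{C|x|}$, (\ref{moment}) follows.\hfill$\Box$

\begin{theorem}\label{main}
Assume (A1)--(A2). For almost every model, if (A3) holds, then $\rho$ is the optimal growth rate without costs, and as $\eps\to0$
\[
\rho-\rho_\eps\asymp
\begin{cases}
\eps^{1/3},&\ell=n,\\
\eps^{2/3}\ln(1/\eps),&\ell=n+1\text{ and }\Sigma\neq\emptyset,\\
\eps^{2/3},&\ell\geq n+2\text{ and }\Sigma\neq\emptyset .
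\end{cases}
\]
If $\Sigma=\emptyset$, then $0\leq\rho-\rho_\eps\leq C\eps^{2/3}$. The constants do not depend on the initial state.
\end{theorem}

\noindent{\bf Proof:} Apply Theorem \ref{generic} with the demand $b^*$. Parts (iii) and (iv) of that theorem, with Lemma \ref{lower}, give the lower bounds.

The density of $\nu$ decays exponentially, so (\ref{volume}) gives $\nu(s\leq t)\leq Ct^d$. Therefore
\[
\nu(k)=\int_0^\infty\frac{2\delta^2t}{(t^2+\delta^2)^2}\,\nu(s\leq t)\,dt\leq C\omega_d(\delta).
\]
If $\Sigma=\emptyset$, Theorem \ref{generic}(ii) gives $\nu(k)\leq\delta^2\nu(s^{-2})\leq C\delta^2$. The upper bounds now follow from Lemma \ref{upper}.

Finally, the optimal rate without costs is at most $\rho$ by (\ref{track}), and at least $\rho_\eps$ by (\ref{K}). Since $\rho_\eps\to\rho$, it equals $\rho$.\hfill$\Box$

\begin{theorem}\label{stationary}
Assume (A1)--(A2). For almost every model, if (A3) holds and $x\notin\Sigma$, the infinite horizon problem without costs has the following properties.
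\begin{itemize}
\item[(i)] An admissible optimal strategy exists.
\item[(ii)] A stationary admissible optimal strategy exists if and only if $\ell\geq n+2$ or $\Sigma=\emptyset$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} (i) We divide the capital among several strategies, as in \cite{cover}. Choose small $\eps_j\to0$. Keep the amount $2^{-j}$ in the savings account until time $j$, and then invest it with the fractions given by Lemma \ref{upper} for $\eps_j$. The variable $X(j)$ has all exponential moments, so by (\ref{moment}) the rate $J$ of the $j$th account tends to $\rho$. The total wealth dominates each account, and therefore has rate $\rho$. On $[0,T]$ its fractions are convex combinations of finitely many bounded processes, so they are admissible.

(ii) Let $d\geq3$ or $\Sigma=\emptyset$. As in Theorem \ref{finite}, the portfolio (\ref{feedback}) with $\varphi=\phi$ is admissible. By (\ref{exact}) and (\ref{U}), it has $J=\rho$.

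Conversely, by (\ref{track}) and (\ref{mix}), a stationary optimal strategy has exposure $z^*$ at almost every state. If $\Sigma\neq\emptyset$, then $|g|\geq c/s$ almost everywhere near a point which is active for $b^*$. For $d\leq2$ this contradicts admissibility.\hfill$\Box$

\begin{remark}
Suppose that the factors satisfy the inequality in (A3) with some $\kappa>0$. Then (A3) holds near the model $(r_0,0)$, where $\Delta=0$. By Lemma \ref{open} and the density statement after Definition \ref{ae}, the second case of Theorem \ref{main} occurs for every $n\geq2$, and the third for every $n\geq3$. So $n+2$ cannot be replaced by $n+1$ when $n\geq2$.
\end{remark}

\begin{remark}
(i) Lemmas \ref{lower} and \ref{upper} do not involve genericity, and their hypotheses can be checked in a given model. For instance, if $n=\ell=1$, the lower bound $c\,\eps^{1/3}$ holds as soon as the bond price has a nondegenerate critical point at which $b^*\neq0$.

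(ii) The proof of Lemma \ref{lower} uses neither square integrability of $\pi$ nor costs on the stocks. In Lemma \ref{upper}, liquidation would cost a fraction $O(\delta^2)$ of wealth. So Theorem \ref{main} is unchanged if square integrability is dropped, or if wealth is valued after liquidation.
\end{remark}

\section{Conclusion}

In a generic factor model with smooth bounded coefficients, $n$ bonds span $n$ factors at almost every state but not at every state. The exceptional states form a null set, yet they decide whether a square integrable optimal portfolio exists. Under (A3) they also decide the order of the loss from transaction costs. Each further bond raises their codimension by one, and from codimension three on the classical bounds hold.

We have found the orders of the loss but not the leading constants, which can be small if $\Sigma$ is rarely visited. Boundedness of the coefficients is used in an essential way in Theorem \ref{generic}(iv). Affine models, in which $G$ is constant, lie outside our assumptions.

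\section{Appendix}

\noindent{\bf Proof of Theorem \ref{generic}.} Fix a model and put $\tau_0=0$. Let $\mathcal J_x\psi\in\R^D$ list the derivatives of order at most two, at $x$, of the functions $\cP_{\tau_0}\psi,\dots,\cP_{\tau_\ell}\psi$.

\smallskip
{\em Step 1: $\mathcal J_x$ maps $C_c^\infty$ onto $\R^D$.} The adjoint semigroup $\cP_t^*$ acts on the union of the Sobolev spaces $H^{-j}$, and for $t>0$ maps it into smooth $L^2$ functions. It is analytic on $L^2$ (see \cite{pazy}), so each $\cP_t^*$ is injective on $L^2$. It is then injective on the whole union. Indeed, $\cP_t^*w=0$ implies $\cP_{t'}^*w=0$ for $0<t'<t$, and we let $t'\to0$.

If $\mathcal J_x$ is not onto, there are distributions $D_i$ supported at $x$, not all zero, with $\sum_i\cP_{\tau_i}^*D_i=0$. Let $j$ be the first index with $D_j\neq0$. By injectivity,
\[
D_j=-\sum_{i>j}\cP^*_{\tau_i-\tau_j}D_i .
\]
The right side is a smooth function, which is a contradiction.

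\smallskip
{\em Step 2: the random perturbation.} The translates of the coefficients of $\cQ$ have compact closure in $C^\infty_{loc}$, and Step 1 applies to every operator in this closure. For fixed $\psi\in C_c^\infty$, the vector $\mathcal J_x\psi$ depends continuously on $x$ and on the operator. This follows from uniform bounds on derivatives and uniqueness of bounded solutions of the Cauchy problem.

By compactness, there are $\psi_1,\dots,\psi_M\in C_c^\infty$ with the following property. For $a\in\mathbb Z^n$ and $x\in a+[0,1]^n$, the $D\times M$ matrix with columns $\mathcal J_x\psi_j(\cdot-a)$ has all its $D$ singular values in a fixed interval $[c,C]$. Let
\[
\Xi=\sum_{a\in\mathbb Z^n}\sum_{j=1}^M\frac{U_{a,j}}{\ln(2+|a|)}\,\psi_j(\cdot-a),
\]
where the $U_{a,j}$ are independent and uniform on $[-1,1]$. The weights tend to zero, so the law of $\Xi$ has compact support in $C_b^\infty$.

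Let $f=f_0+\Xi$. It is enough to work on the event $\inf f\geq c_1$, for a fixed $c_1>0$, and all probabilities below are restricted to this event. In Steps 2--6, $y_i=\ln(\cP_{\tau_i}f/f)$, $G$, $s$ and $\Sigma$ refer to the model $(r^f,\gamma^f)$. The functions $\ln f$ and $y_i$, and their derivatives, have deterministic bounds.

Condition on the $U_{a',j}$ with $a'\neq a$. We see that $\mathcal J_xf$ has a density bounded by $C\ln^D(2+|x|)$. Passing from $\mathcal J_xf$ to the derivatives of order at most two of $\ln f,y_1,\dots,y_\ell$ is a diffeomorphism, applied on a fixed compact set. Hence
\begin{equation}\label{density}
(\nabla\ln f,\,G,\,G')(x)\ \text{ has a density bounded by }C\ln^D(2+|x|),
\end{equation}
where $G'=(G_1',\dots,G_\ell')$ lists the symmetric Hessians of the $y_i$.

\smallskip
{\em Step 3: transversality.} To a pair $(G,G')$ associate the linear map
\[
\mathcal T:\R^n\times\R^{\ell\times\ell}\times\R^{n\times n}\to\R^{\ell\times n},\qquad\mathcal T(w,A_1,A_2)=G'w+A_1G+GA_2 ,
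\]
where $G'w$ has rows $G_i'w$. Let $\mathcal Z$ be the zero set of the polynomial $\det(\mathcal T\mathcal T^*)$. A pair lies in $\mathcal Z$ exactly when some $\ell\times n$ matrix $H$ of norm one, with rows $H_i$, satisfies
\begin{equation}\label{annih}
HG^\top=0,\qquad G^\top H=0,\qquad\sum_iG_i'H_i=0 .
\end{equation}
This forces $G$ to have rank $n-j$ with $j\geq1$. Such matrices form a manifold of codimension $d_j=j(\ell-n+j)$. For each of them, the first two equations leave a sphere of dimension $d_j-1$ for $H$. For each $H$, the last equation imposes $n$ independent linear conditions on $G'$. So $\mathcal Z$ has codimension at least $n+1$.

We use two facts about real algebraic sets, both on a fixed bounded region. First, the $\eta$-neighbourhood of $\mathcal Z$ has volume at most $C\eta^{n+1}$ \cite{wongkew}. Second, $\det(\mathcal T\mathcal T^*)$ is bounded below by a constant times a power of the distance to $\mathcal Z$; this is \L ojasiewicz's inequality \cite{bcr}.

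Cover $a+[0,1]^n$ by $C\eta^{-n}$ balls of radius $\eta$, and apply (\ref{density}) at their centres. The probability that $(G,G')$ comes within $\eta$ of $\mathcal Z$ somewhere in this cube is at most $C\eta\ln^D(2+|a|)$. Take $\eta=\eta_0(1+|a|)^{-n-1}$, sum over $a$, and let $\eta_0\to0$. We conclude that almost surely, for some $c$ and $N$, the least singular value of $\mathcal T^*$ at every $x$ is at least $c(1+|x|)^{-N}$.

\smallskip
{\em Step 4: proof of (i) and (ii).} Suppose that an $\ell\times n$ matrix has least singular value at most $t$. Then one column is within $\sqrt n\,t$ of the span of the others. By Fubini's theorem,
\begin{equation}\label{matrices}
\text{such matrices occupy volume at most }Ct^{\ell-n+1}\text{ in a bounded set.}
\end{equation}

Fix $x_0\in B_R$. The map $\Theta(x,A_1,A_2)=(I+A_1)G(x)(I+A_2)$ has derivative $\mathcal T$ at $w_0=(x_0,0,0)$, and bounded second derivatives nearby. Let $\Psi$ be the pair formed by $\Theta$ and the orthogonal projection onto $\ker\mathcal T$. By Step 3 and the inverse function theorem, there is $\varrho=cR^{-N}\leq1$ with two properties. On the ball of radius $\varrho$ about $w_0$, the map $\Psi$ has an inverse with Lipschitz constant $1/\varrho$. The image of this ball contains the ball of radius $\varrho^2$ about $\Psi(w_0)$.

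By (\ref{matrices}), the part of the first ball on which $\Theta$ has least singular value at most $4t$ has volume at most $C\varrho^{-N'}t^d$, where $N'=n+\ell^2+n^2$. This part contains all points with $s(x)\leq t$ and $|x-x_0|,|A_1|,|A_2|\leq\varrho/3$. Integrate out $A_1$ and $A_2$, and cover $B_R$ by $C(R/\varrho)^n$ balls of radius $\varrho/3$. This proves (i), with a larger $N$.

If $s(x_0)<\varrho^2$, some matrix of rank $n-1$ lies within $\varrho^2$ of $G(x_0)$. It is then a value of $\Theta$, so $G$ has rank $n-1$ at some point. This proves (ii). It also shows that if $\Sigma\neq\emptyset$, there is a point $x_1$ where $G$ has rank $n-1$. This point is simple. Otherwise $H=g\xi_1^\top$ would solve (\ref{annih}) for some unit vector $g$.

\smallskip
{\em Step 5: proof of (iii).} We may suppose that the demand is defined for some model $(r^{f_1},\gamma^{f_1})$. Put $b_0=b^{f_1}+\nabla\ln f_1$, so that $b^f=b_0-\nabla\ln f$ whenever $b^f$ is defined. Let $\tilde s$ be the least singular value of the matrix obtained by adding the row $b_0-\nabla\ln f$ to $G$.

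By (\ref{density}), and (\ref{matrices}) with $\ell+1$ rows, the expected volume of $B_R\cap\{\tilde s\leq t\}$ is at most $C_Rt^{d+1}$. By Fatou's lemma, almost surely
\[
\liminf_{j\to\infty}j^d\,|B_R\cap\{\tilde s\leq1/j\}|=0\qquad\text{for every }R .
\]
Since $\tilde s$ is Lipschitz, it cannot vanish on a manifold of codimension $d$. Near $x_1$ the set $\Sigma$ is such a manifold, and it consists of simple points. Any of these points with $\tilde s>0$ is active.

\smallskip
{\em Step 6: proof of (iv).} Let $\ell=n$, and let $F_R$ be the proportion of $B_R$ on which $s\leq R^{-1/(2n)}$. By (\ref{density}) and (\ref{matrices}), the expectation of $F_R$ is at most $CR^{-1/(2n)}\ln^D(2+R)$, which tends to zero.

If $\Sigma=\emptyset$, then $\det G$ has a constant sign. By Stokes' theorem,
\[
\int_{B_R}s^n\leq\Big|\int_{B_R}\det G\Big|=\Big|\int_{\partial B_R}y_1\,dy_2\wedge\dots\wedge dy_n\Big|\leq CR^{n-1}.
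\]
So $F_R\geq1-CR^{-1/2}$ on this event, and the event has probability zero.\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{open}.} Start from the model $(r_0,0)$. Put $Y_i=x_i$ for $i<n$, and $Y_{n+j}=x_nx_{n-j}$ for $0\leq j\leq\ell-n$. By Step 1, there is $\psi\in C_c^\infty$ such that, up to $O(|x|^3)$, we have $\psi=0$ and $e^{r_0\tau_i}\cP_{\tau_i}\psi=Y_i$. For $f=1+t\psi$ with small $t>0$,
\[
y_i=-r_0\tau_i+\ln(1+tY_i)+O(|x|^3).
\]
So $\ker G(0)$ is spanned by $e_n$, and $G(0)^\top g=0$ means $g_1=\dots=g_{n-1}=0$. For such $g$,
\[
\nabla(g\cdot Ge_n)(0)=t\Big(2g_ne_n+\sum_{j\geq1}g_{n+j}e_{n-j}\Big).
\]
Hence $0$ is a simple point. The functions $y_i$ depend continuously on the model in $C^2_{loc}$, and a zero of the submersion in (\ref{local}) persists under small perturbations.\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{ground}.} Let $\cA\phi_j=-q\rho_j\phi_j$ be the principal Dirichlet eigenpair on $B_j$, with $\phi_j(0)=1$. The numbers $\rho_j$ decrease. Evaluating at a maximum of $\phi_j$ gives $\rho_j\geq\inf r$. By the Harnack and Schauder estimates \cite{gt}, a subsequence converges to a positive solution of $\cA\phi=-q\rho\phi$, and $\nabla\ln\phi\in C_b^\infty$. For any $w\in C^2$,
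\begin{equation}\label{exp}
e^{-w}\cA e^w=\cL w+\tfrac12|\Lambda^\top\nabla w-q\gamma|^2-q\big(r+\tfrac12|\gamma|^2\big).
\end{equation}
Thus $\cL\ln\phi\leq q(\inf r+\Delta-\rho)$. By (A3), $\E|X(t)|$ is bounded in $t$, and hence so is $\E\ln\phi(X(t))$. It follows that $\rho\leq\inf r+\Delta$.

Let $\alpha=(1+p)^{-2}$, so that $\alpha\kappa>q\Delta$. Use (\ref{exp}) and the inequality $|e-q\gamma|^2\leq(1+p)|e|^2+q|\gamma|^2$. Outside $B$ we get
\[
(\cA+q\rho)e^{\alpha v}\leq-(\alpha\kappa-q\Delta)e^{\alpha v},\qquad(\cA+q\rho)e^{-\alpha v}\geq(\alpha\kappa-q\Delta)e^{-\alpha v}.
\]
For large $j$, the ratio $\phi_j/e^{\alpha v}$ therefore has no local maximum in $B_j\setminus\bar B$. This gives $\phi\leq Ce^{\alpha v}$. For $\eta>0$, the ratio $e^{-\alpha v}/(\phi+\eta e^{\alpha v})$ vanishes at infinity and has no local maximum outside $\bar B$. Letting $\eta\to0$ gives $\phi\geq ce^{-\alpha v}$.\hfill$\Box$

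\medskip
\noindent{\bf Proof of Lemma \ref{poisson}.} Let $\alpha=1/(8n+8)$. We have $k\leq1_{\{s\leq\sqrt\delta\}}+\delta$. So by (\ref{volume}) and (\ref{U}), the $L^{n+1}$ norm of $k$ on the unit ball about $x$ is at most $C\delta^{4\alpha}\cU^\alpha(x)$. The function $\ln\cU$ is Lipschitz. Hence the Gaussian upper bound and H\"older's inequality give
\[
\hat\E_xk(X(t))\leq Ct^{-1/2}\delta^{4\alpha}\,\cU^\alpha(x)\qquad(0<t\leq1).
\]
Integrating this at $t=1$ against $\nu$ gives $\nu(k)\leq C\delta^{4\alpha}$. For $t\geq1$, apply (\ref{mix}) to the function $x\mapsto\hat\E_xk(X(1))$. It follows that
\[
\chi(x)=\int_0^\infty\big(\hat\E_xk(X(t))-\nu(k)\big)\,dt
\]
satisfies $|\chi|\leq C\delta^{4\alpha}\cU^\alpha$ and solves $\hat\cL\chi=\nu(k)-k$. Since $k$ is Lipschitz, $\chi\in C^2$. The interior $W^{2,n+1}$ estimate and Sobolev's embedding \cite{gt} give the same bound for $|\nabla\chi|$. Finally,
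\[
\lambda\,\delta^{4\alpha}\cU^\alpha=\delta^{2\alpha}\,\frac{(\delta^2\cU)^\alpha}{1+\delta^2\cU}\leq\delta^{2\alpha}.
\]
\hfill$\Box$

\end{document}
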